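\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Randomized Langevin Monte Carlo beyond First Order:\\
Nearly Sharp Non-asymptotic Error Bounds\\ under a Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Langevin Monte Carlo (RLMC) is a standard method for sampling from a high dimensional distribution $\pi\propto e^{-U}$. When $\nabla U$ is only assumed to be Lipschitz, its known error bound in $\CW_2$-distance is $O(\sqrt d\,h)$, even for strongly convex $U$. We show that its worst-case error is in fact of order $\min\{dh^2,\sqrt d\,h^{3/2}\}$, up to a factor $\sqrt{\log(1/h)}$ in the regime $dh>1$. The upper bound is uniform in time and needs only a log-Sobolev inequality and the gradient Lipschitz condition. Its constant is linear in the condition number, which is also optimal in high dimension. At bounded condition number, the mixing time improves from $\widetilde O(d^{1/2}\varepsilon^{-1})$ to $\widetilde O(\min\{d^{1/3}\varepsilon^{-2/3},d^{1/2}\varepsilon^{-1/2}\})$. We further show that the randomized splitting algorithm of Wang and Yang is exactly of first order, and that a modification of it has error $\widetilde O(\sqrt d\,h^{3/2})$ with one gradient evaluation per step.
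\end{abstract}

\noindent\textbf{Keywords:} Langevin dynamics, randomized midpoint method, Wasserstein distance, log-Sobolev inequality, lower bound.

\noindent\textbf{MSC Classification:} 60H35, 65C30, 65C05.

\section{Introduction}

Consider the problem of sampling from $\pi(\dd x)\propto e^{-U(x)}\dd x$ on $\R^d$ with $d$ large. Many algorithms for it discretize the Langevin diffusion
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla U(X_t)\,\dd t+\sqrt2\,\dd W_t,
\end{equation}
which leaves $\pi$ invariant. The simplest is the Euler scheme, or Langevin Monte Carlo (LMC). A discretization with stepsize $h$ is biased, and the size of the bias in terms of $h$ and $d$ determines the cost of the algorithm. This paper determines the bias of the randomized discretizations.

\subsection{Randomized sampling algorithms and their known error bounds}

Let $t_n=nh$, and let $\tau_1,\tau_2,\dots$ be independent uniform variables on $(0,1)$, independent of $W$. Put $\Delta W_{n+1}^\tau=W_{t_n+\tau_{n+1}h}-W_{t_n}$ and $\Delta W_{n+1}=W_{t_{n+1}}-W_{t_n}$. The algorithms we study have the form
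\begin{equation}\label{eq:scheme}
\begin{aligned}
Y_{n+1}^\tau&=Y_n-\tau_{n+1}h\,\mathsf g_n+\sqrt2\,\Delta W^\tau_{n+1},\\
Y_{n+1}&=Y_n-h\nabla U(Y_{n+1}^\tau)+\sqrt2\,\Delta W_{n+1}.
\end{aligned}
\end{equation}
The choice $\mathsf g_n=\nabla U(Y_n)$ is RLMC, the overdamped form of the randomized midpoint method of Shen and Lee \cite{SL}. The choice $\mathsf g_n=0$ is the randomized splitting algorithm (RSLMC) of Wang and Yang \cite{WY}, which needs one gradient per step instead of two.

For strongly convex $U$ with Lipschitz gradient, RLMC was analyzed in \cite{HBE,YKD}, and its $\CW_2$-error is $O(\sqrt d\,h)$. Altschuler and Chewi \cite{AC} obtained the corresponding rate in relative entropy under a log-Sobolev inequality (LSI). The main theorem of \cite{WY} states that, under LSI, the gradient Lipschitz condition and a dissipativity condition, RLMC and RSLMC both satisfy
\begin{equation}\label{eq:WY}
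\CW_2(\mathrm{Law}(Y_n),\pi)\le C_1\sqrt d\,h+C_2\sqrt d\,e^{-\lambda nh}.
\end{equation}
The constant $C_1$ contains a factor larger than $e^{6\kappa}$, where $\kappa$ is the product of the Lipschitz and log-Sobolev constants. First-order bounds for gradients of superlinear growth are given in \cite{WY,LN}.

More recent work, in the strongly convex case, has changed the significance of the rate $\sqrt d\,h$. Pedrotti and Whalley \cite{PW} proved that LMC already attains it. Srinivasan and Nagaraj \cite{SN} showed that the Poisson midpoint method of \cite{KN} reaches accuracy $\varepsilon$ in $\widetilde O(d^{2/3}\varepsilon^{-2/3})$ steps. Chen, Chewi, Lu and Zhang \cite{CCLZ} proved that the deterministic Heun method has bias $O(\sqrt d\,h^{3/2})$ and needs $\widetilde O(\kappa^{4/3}d^{1/3}\varepsilon^{-2/3})$ steps. For RLMC they proved a lower bound $d^{1/3}\varepsilon^{-1/3}$, against the known upper bound $d^{1/2}\varepsilon^{-1}$, and left better upper bounds as an open question. Numerically, Xiong and Rao \cite{XR} observed nearly second-order accuracy of RLMC on a one-dimensional bimodal target. We are led to three questions.

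\medskip
\noindent\textbf{(Q1).} \emph{What is the true order of the error of RLMC, in both $h$ and $d$, when $\nabla U$ is merely Lipschitz?}

\medskip
\noindent\textbf{(Q2).} \emph{Does that order hold under LSI alone, with a constant polynomial in $\kappa$?}

\medskip
\noindent\textbf{(Q3).} \emph{Can a scheme of the form \eqref{eq:scheme} exceed first order with one gradient per step?}

\subsection{Contributions of this work}

\begin{itemize}
\item Under LSI and the gradient Lipschitz condition, with Lipschitz constant normalized to one, RLMC has uniform-in-time error $O(\kappa\sqrt{d\log(1/h)}\,h^{3/2})$, and $O(\kappa dh^2)$ when $dh\le1$ (Theorem \ref{thm:main}). Compared with \eqref{eq:WY}, the order is higher, dissipativity is not needed, and the exponential constant becomes linear. To our knowledge, both rates are new for RLMC even when $U$ is strongly convex.
\item There are well-conditioned strongly convex potentials on which the asymptotic error of RLMC is at least $c\min\{dh^2,\sqrt d\,h^{3/2}\}$. Under LSI and in high dimension, the factor $\kappa$ is also necessary (Theorem \ref{thm:lower}).
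\item RSLMC has error $O(\kappa\sqrt d\,h)$, and the order $\sqrt d\,h$ is attained. If its predictor reuses the gradient from the previous step, the error drops to $\widetilde O(\kappa\sqrt d\,h^{3/2})$ with no additional gradient evaluation.
\end{itemize}

These results concern the accuracy of the schemes \eqref{eq:scheme}. More elaborate samplers have smaller query complexity under LSI; see \cite{Guo}.

Section \ref{sec:prelim} fixes notation and collects estimates for the diffusion. Section \ref{sec:main} states the results and outlines the method. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} lists what remains open.

\section{Entropy estimates for the Langevin dynamics without log-concavity}\label{sec:prelim}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm of vectors, and for the Frobenius inner product and norm of matrices. The operator norm is $\|\cdot\|$, so $|A|\le\sqrt d\,\|A\|$. For a random vector or matrix, $\|Z\|_p=(\E|Z|^p)^{1/p}$. Our conventions are $(\nabla g)_{ij}=\partial_jg_i$ and $(\dv A)_i=\sum_j\partial_jA_{ij}$. The quadratic Wasserstein distance is $\CW_2$, relative entropy is $\KL$, and all initial laws have finite second moment. The letters $c,C$ denote positive absolute constants that may change from line to line, and $h_0$ is a sufficiently small absolute constant. In the proofs, $O(\cdot)$ hides absolute constants only. The symbol $\widetilde O$ also hides logarithms.

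The semigroup of \eqref{eq:sde} is $p_t$, and the heat semigroup is $H_tf(x)=\E f(x+\sqrt2W_t)$. For bounded $f$ with values in a finite-dimensional normed space, Gaussian integration by parts gives $\partial_vH_tf(x)=\E[f(x+\sqrt2W_t)\langle v,W_t\rangle]/(\sqrt2t)$. Hence
\begin{equation}\label{eq:heat}
\mathrm{Lip}(H_tf)\le t^{-1/2}\sup\|f\|.
\end{equation}

\subsection{Entropy contraction under a log-Sobolev inequality}

\begin{assumption}\label{as:lip}
$U\in C^1(\R^d)$ and $|\nabla U(x)-\nabla U(y)|\le L|x-y|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:lsi}
For all $f\in C_b^1(\R^d)$,
\[
\Ent_\pi(f^2):=\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2)\le\rho\,\pi(|\nabla f|^2).
\]
\end{assumption}

The condition number is $\kappa=L\rho$. Enlarging $\rho$ if necessary, we assume $\kappa\ge1$.

We use the following classical facts; see \cite[Chapters 5 and 9]{BGL}. LSI with constant $\rho$ implies entropy decay and, by the Otto--Villani theorem, Talagrand's inequality:
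\begin{equation}\label{eq:classical}
\KL(\mu p_t|\pi)\le e^{-4t/\rho}\KL(\mu|\pi),\qquad \CW_2^2(\mu,\pi)\le\rho\,\KL(\mu|\pi).
\end{equation}
If $\nabla^2U\succeq\gamma I$ with $\gamma>0$, then LSI holds with $\rho=2/\gamma$ (Bakry--\'Emery). Adding a bounded function $\psi$ to $U$ multiplies $\rho$ by at most $e^{\sup\psi-\inf\psi}$ (Holley--Stroock).

We say that $U$ is \emph{normalized} if $L=1$ and $U$ is smooth with bounded derivatives of every order $\ge2$. No estimate below depends on the bounds for derivatives of order $\ge3$. For normalized $U$ we write
\[
b=-\nabla U,\qquad M(x)=\sqrt d+|b(x)|,\qquad \Lambda=\log(1/h).
\]

\begin{proposition}[Entropy contraction and an exponential moment]\label{prop:entropy}
Let $U$ be normalized and satisfy Assumption \ref{as:lsi}. Let $\psi$ be smooth with $|\psi|\le\frac14$ and $\|\nabla^2\psi\|\le1$. Let $\tilde\pi$ and $\tilde p_t$ be the Gibbs measure and Langevin semigroup of $U+\psi$. Then $\tilde\pi$ satisfies LSI with constant $2\kappa$, and
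\begin{gather}
\KL(\mu\tilde p_t|\tilde\pi)\le e^{-1/(2\kappa)}\big(\KL(\eta|\tilde\pi)+2\CW_2^2(\mu,\eta)\big)\quad\text{for all }\mu,\eta\text{ and }t\ge\tfrac12,\label{eq:contraction}\\
\tilde\pi\big(e^{|b|^2/4}\big)\le2^{1+d/2}.\label{eq:expmoment}
\end{gather}
\end{proposition}

\begin{proof}
The LSI follows from Holley--Stroock. The log-Harnack inequality \cite{Wang} states that, if the Hessian of the potential is bounded below by $-KI$, then for bounded measurable $f$,
\[
\tilde p_tf(x)\le\log\tilde p_te^f(y)+\frac{K|x-y|^2}{2(1-e^{-2Kt})}.
\]
Take $K=2$ and $t=\frac14$, and integrate against an optimal coupling of $\mu$ and $\eta$. The variational formula for entropy and the invariance of $\tilde\pi$ give
\[
\mu\tilde p_{1/4}(f)\le\eta(\log\tilde p_{1/4}e^f)+2\CW_2^2(\mu,\eta)\le\KL(\eta|\tilde\pi)+\log\tilde\pi(e^f)+2\CW_2^2(\mu,\eta).
\]
Subtract $\log\tilde\pi(e^f)$, take the supremum over $f$, and apply entropy decay for the remaining time $t-\frac14\ge\frac14$. This proves \eqref{eq:contraction}.

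Next, $U(x-v)\le U(x)-\langle v,\nabla U(x)\rangle+|v|^2/2$ implies $\pi(e^{\langle v,\nabla U\rangle})\le e^{|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2)$ gives $\pi(e^{|b|^2/4})\le2^{d/2}$. Since $\tilde\pi\le2\pi$, \eqref{eq:expmoment} follows.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Non-asymptotic error bounds}

Let $N=\lfloor1/(Lh)\rfloor$. We index three versions of \eqref{eq:scheme} by $\ell$:
\begin{itemize}
\item $\ell=0$ (RSLMC): $\mathsf g_n=0$;
\item $\ell=1$ (RLMC): $\mathsf g_n=\nabla U(Y_n)$;
\item $\ell=2$ (recycled RLMC): $\mathsf g_n=0$ if $N$ divides $n$, and $\mathsf g_n=\nabla U(Y_n^\tau)$ otherwise.
\end{itemize}
Like RSLMC, the third version evaluates exactly one new gradient per step. Reusing the last gradient in a predictor is an old device in optimization \cite{Popov}. The reset every $N$ steps makes $(Y_{jN})_j$ a Markov chain. Thus, if $\nu q_n^\ell$ denotes the law of $Y_n$ when $Y_0\sim\nu$, then $q^\ell_{jN+r}=(q_N^\ell)^jq_r^\ell$ in all three cases.

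We begin with a finite-time estimate, which does not use LSI.

\begin{proposition}[Finite-time error]\label{prop:finite}
Let $U$ be normalized, $h\le h_0$, $0\le n\le N$ and $x\in\R^d$. Then
\begin{align}
\CW_2(\delta_xq_n^\ell,\delta_xp_{nh})&\le Ch^{3/2}\big(\sqrt{d\Lambda}+|b(x)|\big),\qquad\ell\in\{1,2\},\label{eq:fin1}\\
\CW_2(\delta_xq_n^0,\delta_xp_{nh})&\le Ch\big(\sqrt d+|b(x)|\big).\label{eq:fin0}
\end{align}
If $dh\le1$, there is a smooth $\psi$, independent of $n$ and $x$, with $|\psi|\le dh^2/4$ and $\|\nabla^2\psi\|\le1$, such that the Langevin semigroup $\tilde p_t$ of $U+\psi$ satisfies
\begin{equation}\label{eq:fin2}
\CW_2(\delta_xq_n^1,\delta_x\tilde p_{nh})\le C\min\Big\{h^{3/2}\big(\sqrt{d\Lambda}+|b(x)|\big),\ h^2\big(d+\sqrt d\,|b(x)|+h|b(x)|^2\big)\Big\}.
\end{equation}
\end{proposition}

Combining this with Proposition \ref{prop:entropy} gives bounds that are uniform in time.

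\begin{theorem}[Main result]\label{thm:main}
Let Assumptions \ref{as:lip} and \ref{as:lsi} hold, and put $\bar h=Lh$. There are absolute constants $c,C>0$ such that, for every initial law $\nu$ and every $n\ge0$,
\begin{equation}\label{eq:main}
\CW_2(\nu q_n^\ell,\pi)\le\frac{C\kappa}{\sqrt L}\,\mathcal E+C\sqrt\kappa\,e^{-nh/(16\rho)}\,\CW_2(\nu,\pi)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\ell\in\{1,2\}$ and $\kappa\bar h^3\le c$, with $\mathcal E=\sqrt{d\log(1/\bar h)}\;\bar h^{3/2}$;
\item[(b)] $\ell=1$, $\kappa\bar h^3\le c$ and $d\bar h\le1$, with $\mathcal E=d\bar h^2$;
\item[(c)] $\ell=0$ and $\kappa\bar h^2\le c$, with $\mathcal E=\sqrt d\,\bar h$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Mixing time]\label{prop:mixing}
Let Assumptions \ref{as:lip} and \ref{as:lsi} hold and let $\varepsilon\in(0,1)$. With a suitable stepsize, RLMC and recycled RLMC reach $\CW_2(\nu q_n^\ell,\pi)\le\varepsilon\sqrt\rho$ after
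\[
\widetilde O\big(\kappa^{4/3}d^{1/3}\varepsilon^{-2/3}\big)
\]
iterations. For RLMC, $\widetilde O(\kappa^{4/3}+\kappa^{5/4}d^{1/2}\varepsilon^{-1/2})$ iterations also suffice. For RSLMC, $\widetilde O(\kappa^{3/2}d^{1/2}\varepsilon^{-1})$ iterations suffice. The dependence on $\CW_2(\nu,\pi)/\sqrt\rho$ is logarithmic.
\end{proposition}

Table \ref{tab} compares these bounds with earlier ones. The dimension exponent $1/3$ matches the lower bound for RLMC in \cite{CCLZ}.

\begin{table}[ht]
\centering\footnotesize
\caption{Overdamped Langevin samplers with a Lipschitz gradient, at bounded condition number and up to logarithms. A star marks one gradient evaluation per step.}\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
&Algorithm&$\CW_2$-error&Mixing time&Strong convexity\\
\midrule
\cite{PW}&LMC$^*$&$\sqrt d\,h$&$d^{1/2}\varepsilon^{-1}$&Yes\\
\cite{YKD}&RLMC&$\sqrt d\,h$&$d^{1/2}\varepsilon^{-1}$&Yes\\
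\cite{SN}&Poisson midpoint&--&$d^{2/3}\varepsilon^{-2/3}$&Yes\\
\cite{CCLZ}&Heun&$\sqrt d\,h^{3/2}$&$d^{1/3}\varepsilon^{-2/3}$&Yes\\
\cite{AC,WY}&RLMC&$\sqrt d\,h$&$d^{1/2}\varepsilon^{-1}$&No\\
\cite{WY}&RSLMC$^*$&$\sqrt d\,h$&$d^{1/2}\varepsilon^{-1}$&No\\
This work&RLMC&$\min\{\sqrt d\,h^{3/2},dh^2\}$&$\min\{d^{1/3}\varepsilon^{-2/3},d^{1/2}\varepsilon^{-1/2}\}$&No\\
This work&recycled RLMC$^*$&$\sqrt d\,h^{3/2}$&$d^{1/3}\varepsilon^{-2/3}$&No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower bounds}

\begin{theorem}[Lower bound for RLMC]\label{thm:lower}
Let $d\ge2$, $0<\alpha\le1$ and $h\le\min\{\alpha,h_0\}$. There is a smooth potential $U$, depending on $d,\alpha,h$, that satisfies Assumptions \ref{as:lip} and \ref{as:lsi} with $L=3/2$ and $\rho=24/\alpha$, and such that for every initial law $\nu$,
\[
\limsup_{n\to\infty}\CW_2(\nu q_n^1,\pi)\ge c\min\big\{\alpha^{-1}\sqrt d\,h^{3/2},\ \alpha^{-1/2}dh^2\big\}.
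\]
For $\alpha=1$, this potential satisfies $\frac12I\preceq\nabla^2U\preceq\frac32I$.
\end{theorem}

With $\alpha=1$, we see that Theorem \ref{thm:main}(b) is sharp in $d$ and $h$. For $dh\ge1/\alpha$ the lower bound is $c\kappa\sqrt d\,h^{3/2}$. In this range, Theorem \ref{thm:main}(a) for RLMC is sharp in $\kappa$, $d$ and $h$ simultaneously, up to the factor $\sqrt{\log(1/h)}$.

\begin{proposition}[Lower bound for RSLMC]\label{prop:gauss}
For $U(x)=|x|^2/2$, $h\le\frac12$ and every $\nu$, we have $\liminf_{n\to\infty}\CW_2(\nu q_n^0,\pi)\ge\sqrt d\,h/6$.
\end{proposition}

\subsection{Technical overview}

As in \cite{WY}, we combine a finite-time estimate with ergodicity of the diffusion, but we replace both ingredients. The argument has four steps.

\textbf{Step 1.} Averaging one RLMC step over $\tau$ gives a scheme that follows the diffusion pathwise to order $\sqrt d\,h^{3/2}$. Since $\nabla b$ is symmetric, its leading mean error is a gradient plus the divergence of a small matrix field. We absorb the gradient into a modified potential $U+\psi$. This is in the spirit of weak backward error analysis \cite{DF}, but uses no higher derivatives.

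\textbf{Step 2.} RLMC and the averaged scheme can be at distance $\sqrt d\,h$ pathwise, so we compare their laws instead. We interpolate between the two chains. The Wasserstein speed of the interpolation is controlled by the conditional expectation of the accumulated quadrature error given the endpoint.

\textbf{Step 3.} We bound this conditional expectation by integration by parts. Malliavin calculus is also used in \cite{CCLZ}, to exhibit cancellation in the local error of the Heun method at stationarity. Here we work over a whole block of steps from an arbitrary starting point, and keep the cancellation between different $\tau_k$.

\textbf{Step 4.} We pass to all times using blocks of length about $1/L$. We track the entropy of a nearby law together with the distance to that law. The short blocks avoid the factor $e^{C\kappa}$. Trading Wasserstein error for entropy also underlies the shifted composition method \cite{AC}.

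\section{Proofs of the upper bounds}\label{sec:upper}

Until Section \ref{sec:long}, $U$ is normalized, $h\le h_0$, and all step indices are at most $N\le1/h$.

\subsection{One-step maps and the modified potential}

For $0\le t\le h$ let $w_k(t)=\sqrt2(W_{t_{k-1}+t}-W_{t_{k-1}})$ and $\xi_k(x,t)=x+tb(x)+w_k(t)$. The $k$-th RLMC step and its average over $\tau_k$ are
\[
\Phi_k(x)=x+hb(\xi_k(x,\tau_kh))+w_k(h),\qquad
\bar\Phi_k(x)=x+\int_0^hb(\xi_k(x,t))\,\dd t+w_k(h).
\]
Let $\Psi_k$ be the flow of \eqref{eq:sde} from $t_{k-1}$ to $t_k$. We omit $k$ when considering a single step.

Call an i.i.d.\ sequence of random maps $F_k$, each depending only on the randomness of step $k$, \emph{admissible} if $F_k-\mathrm{id}$ is $3h$-Lipschitz and $\|F_k(z)-z-w_k(h)\|_4\le ChM(z)$ for all $z$. The maps $\Phi,\bar\Phi,\Psi$ are admissible. The following is a form of the usual mean-square convergence argument.

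\begin{lemma}\label{lem:stab}
Let $F$ be admissible, $Z_0=x$ and $Z_k=F_k(Z_{k-1})$.
\begin{enumerate}
\item[(i)] $\|M(Z_k)\|_4\le CM(x)$.
\item[(ii)] If $Z_0'=x$ and $Z_k'=F_k(Z_{k-1}')+e_k$, then $\|Z_n-Z_n'\|_2\le C\max_{m\le n}\|\sum_{k\le m}e_k\|_2$.
\item[(iii)] Let $F'$ be admissible, with chain $Z'$ started at $x$. If $|\E(F-F')(z)|\le\delta hM(z)$ and $\|(F-F')(z)\|_2\le\delta\sqrt hM(z)$ for all $z$, then $\|Z_n-Z_n'\|_2\le C\delta M(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing the increments gives
\begin{align*}
\|Z_n-x\|_4&\le C\sqrt d+Ch\sum_{k<n}\big(M(x)+\|Z_k-x\|_4\big),\\
\|Z_n-Z_n'\|_2&\le\Big\|\sum_{k\le n}e_k\Big\|_2+3h\sum_{k<n}\|Z_k-Z_k'\|_2.
\end{align*}
Gronwall's lemma yields (i) and (ii). For (iii), split $e_k=(F_k'-F_k)(Z_{k-1}')$ into its conditional mean and a martingale difference. By (i), the two sums are bounded in $L^2$ by $CN\delta hM(x)$ and $C\sqrt N\delta\sqrt hM(x)$.
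\end{proof}

Let $X$ solve \eqref{eq:sde} from $x$. For $t\le h$ we have $\|X_t-x\|_2\le C\sqrt hM(x)$ and $X_t-\xi(x,t)=\int_0^t(b(X_r)-b(x))\,\dd r$. Therefore
\begin{equation}\label{eq:picard}
\|\bar\Phi(x)-\Psi(x)\|_2\le Ch^{5/2}M(x).
\end{equation}
The next lemma identifies the leading part of the mean of this difference.

\begin{lemma}\label{lem:modified}
Let $dh\le1$. There are a function $\psi$ and a vector field $a=\dv A$, with $\psi$ and $A$ smooth with bounded derivatives, such that
\[
|\psi|\le dh^2/4,\quad\|\nabla^2\psi\|\le1,\quad|a|\le C\sqrt d\,h^{5/2},\quad\mathrm{Lip}(a)\le h,\quad\|A\|\le C\sqrt d\,h^3.
\]
Moreover, the one-step Langevin flow $\tilde\Psi$ of $U+\psi$ satisfies
\begin{equation}\label{eq:modified}
|\Psi(x)-\tilde\Psi(x)|\le C\sqrt d\,h^{5/2},\qquad
\big|\E[\bar\Phi(x)-a(x)-\tilde\Psi(x)]\big|\le C\sqrt d\,h^3M(x).
\end{equation}
In particular, $\bar\Phi-a$ and $\tilde\Psi$ are admissible.
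\end{lemma}

\begin{proof}
Double integrals are over $0<r<t<h$. Define
\begin{align*}
\chi_t(x)&=\E|b(x+w(t))-b(x)|^2,\\
m_{r,t}(x)&=\E\big[\nabla b(x+w(t))\,(b(x+w(r))-b(x))\big]\\
&=\E\big[(H_{t-r}\nabla b)(x+w(r))\,(b(x+w(r))-b(x))\big],
\end{align*}
and set
\[
\psi=\frac1{4h}\iint H_h(\chi_t-\chi_{t-r})\,\dd r\,\dd t,\qquad
a=-\iint m_{r,t}\,\dd r\,\dd t+\int_0^hH_t\nabla\psi\,\dd t.
\]

\emph{Size and regularity.} We have $0\le\chi_t\le2dh$ and $|\nabla\chi_t|\le C\sqrt{dh}$. With \eqref{eq:heat} this gives
\begin{equation}\label{eq:psi}
|\psi|\le dh^2/4,\qquad|\nabla\psi|\le C\sqrt d\,h^{3/2},\qquad\|\nabla^2\psi\|\le C\sqrt d\,h.
\end{equation}
Also $|m_{r,t}|\le\sqrt{2dh}$ and, by \eqref{eq:heat} in operator norm, $\mathrm{Lip}(m_{r,t})\le2+\sqrt{2dh/(t-r)}$. Hence $|a|\le C\sqrt d\,h^{5/2}$ and $\mathrm{Lip}(a)\le C\sqrt d\,h^2$. Since $\sqrt d\,h\le\sqrt{h_0}$, we get $\|\nabla^2\psi\|\le1$ and $\mathrm{Lip}(a)\le h$.

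\emph{Divergence form.} Let $f$ be a smooth random vector field, possibly depending on $w$, with $\sup_x|f(x)|\le\zeta$. For $t\le h$,
\begin{equation}\label{eq:shift}
\E f(\cdot+w(t))-\E f=\dv\,\E\int_0^1f(\cdot+uw(t))\,w(t)^T\,\dd u.
\end{equation}
The matrix on the right has operator norm at most $\sqrt{2h}\,\|\zeta\|_2$, because $\|\langle v,w(t)\rangle\|_2\le\sqrt{2h}$ for unit vectors $v$. Write $f_1\equiv f_2$ if $f_1-f_2$ is the divergence of a matrix field with operator norm at most $C\sqrt d\,h$, and put $T_t=(\nabla b)(b-H_tb)$. Apply \eqref{eq:shift} to
\[
f(x)=\nabla b(x)\big(b(x+w(r)-w(t))-b(x-w(t))\big),\qquad\zeta=|w(r)|.
\]
This gives $m_{r,t}\equiv T_t-T_{t-r}$ for $0\le r\le t$. Since $\nabla b$ is symmetric, $\frac12\nabla\chi_t=m_{t,t}+T_t\equiv2T_t$. Another use of \eqref{eq:shift} gives $\nabla\chi_t\equiv H_h\nabla\chi_t$. Therefore
\[
m_{r,t}\equiv\tfrac14\nabla H_h(\chi_t-\chi_{t-r}).
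\]
After integration, $\iint m_{r,t}-h\nabla\psi$ is the divergence of a matrix field of norm at most $C\sqrt d\,h^3$. By \eqref{eq:psi} and \eqref{eq:shift}, so is $\int_0^hH_t\nabla\psi\,\dd t-h\nabla\psi$. This constructs $A$. All these fields have bounded derivatives because $U$ is normalized.

\emph{Mean error.} It\^o's formula for $r\mapsto(H_{t-r}b)(X_r+(t-r)b(x))$ gives
\[
\E b(X_t)-\E b(\xi(x,t))=\int_0^t\E\big[(H_{t-r}\nabla b)(X_r+(t-r)b(x))\,(b(X_r)-b(x))\big]\dd r.
\]
We have $\|X_r-x-w(r)\|_2\le ChM(x)$. Replacing $b(X_r)$ by $b(x+w(r))$ thus changes the integrand by at most $ChM(x)$. Then replacing the argument of $H_{t-r}\nabla b$ by $x+w(r)$ changes it by at most $ChM(x)\sqrt{dh/(t-r)}$. The result is $m_{r,t}(x)$, so
\[
\Big|\E[\bar\Phi(x)-\Psi(x)]+\iint m_{r,t}(x)\,\dd r\,\dd t\Big|\le C\sqrt d\,h^3M(x).
\]
Let $\tilde X$ be the diffusion of $U+\psi$ from $x$. By \eqref{eq:psi} and Gronwall's lemma, $|X_t-\tilde X_t|\le C\sqrt d\,h^{5/2}$ for $t\le h$. Finally,
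\[
\Psi(x)-\tilde\Psi(x)=\int_0^h(b(X_t)-b(\tilde X_t))\,\dd t+\int_0^h\nabla\psi(\tilde X_t)\,\dd t.
\]
The first integral is $O(\sqrt d\,h^{7/2})$. By the Hessian bound in \eqref{eq:psi}, the mean of the second is $\int_0^hH_t\nabla\psi(x)\,\dd t+O(\sqrt d\,h^3M(x))$. Adding the two expansions proves \eqref{eq:modified}.
\end{proof}

\subsection{Interpolation between RLMC and the averaged scheme}

In this and the next subsection, either $a=0$, or $dh\le1$ and $a$ is the field of Lemma \ref{lem:modified}.

We first set aside a short piece of purely additive noise at the end of each step. Let $\Phi_k'$ be $\Phi_k$ with $\tau_k$ replaced by $\tau_k'=\min\{\tau_k,1-h\}$, and let $\bar\Phi_k'$ be its average over $\tau_k$. The difference $\Phi(z)-\Phi'(z)$ vanishes outside an event of probability $h$, on which its conditional $L^2$ norm is at most $Ch^2M(z)$. So its mean is at most $Ch^3M(z)$ and its $L^2$ norm at most $Ch^{5/2}M(z)$. By Jensen's inequality the same holds for $\bar\Phi-\bar\Phi'$. By Lemma \ref{lem:stab}(iii),
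\begin{equation}\label{eq:trunc}
\begin{gathered}
\text{replacing $\Phi$ by $\Phi'$, or $\bar\Phi-a$ by $\bar\Phi'-a$,}\\
\text{moves the chain started at $x$ by at most $Ch^2M(x)$ in $L^2$.}
\end{gathered}
\end{equation}

Let $R_k=\Phi_k'-\bar\Phi_k'$. Its average over $\tau_k$ is zero. Take further independent uniform variables $\upsilon_k$ on $(0,1)$, and let $\CF_k$ be generated by $W_{[0,t_k]}$ and $(\tau_j,\upsilon_j)_{j\le k}$. For $s\ge0$ define
\[
\theta_k=\min\{1,s\upsilon_k\},\qquad F_k=\bar\Phi_k'-a+\theta_k(R_k+a),\qquad Z_0=x,\quad Z_k=F_k(Z_{k-1}).
\]
These maps are admissible, uniformly in $s$. They equal $\bar\Phi_k'-a$ at $s=0$ and tend to $\Phi_k'$ as $s\to\infty$. The derivative $\dot\theta_k=\upsilon_k\mathbf 1_{\{s\upsilon_k<1\}}$ satisfies
\begin{equation}\label{eq:beta}
\|\dot\theta_k\|_2\le\beta,\qquad\sqrt s\,\E\dot\theta_k\le\beta,\qquad\text{where }\beta=\min\{1,s^{-3/2}\}\text{ and }\int_0^\infty\beta\,\dd s=3.
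\end{equation}
The weights $\theta_k$ are random so that they have a density, which is used in Lemma \ref{lem:second}.

From now on, fields belonging to step $k$ are evaluated at $Z_{k-1}$ unless an argument is shown. Since $b$ is $1$-Lipschitz, Lemma \ref{lem:stab}(i) gives
\begin{equation}\label{eq:R}
\|R_k\|_4+\|R_k+a\|_4\le Ch^{3/2}\big(\sqrt d+\sqrt h\,|b(x)|\big).
\end{equation}
Let $D_t$, $0\le t\le h$, be the Malliavin derivative with respect to $W$ at time $t_{k-1}+t$. Since $D_t\Phi_k'=\sqrt2\,\big(I+h\mathbf 1_{\{t\le\tau_k'h\}}\nabla b(\xi_k(Z_{k-1},\tau_k'h))\big)$, we can write
\begin{equation}\label{eq:derivs}
\begin{gathered}
\nabla F_k=I+B_k,\qquad D_tF_k=\sqrt2\,(I+E_{k,t}),\\
\|B_k\|\le3h,\qquad\|E_{k,t}\|\le h,\qquad\|D_tR_k\|\le3h.
\end{gathered}
\end{equation}
None of $R_k$, $B_k$, $E_{k,t}$ depends on the increments of $W$ after time $t_k-h^2$.

\begin{lemma}\label{lem:speed}
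Let $\mu_n^s$ be the law of $Z_n$, and let $S_n=\sum_{k\le n}\dot\theta_k(R_k+a)(Z_{k-1})$. Then
\[
\CW_2(\mu_n^0,\mu_n^\infty)\le C\int_0^\infty\max_{m\le n}\big\|\E[S_m|Z_m]\big\|_2\,\dd s.
\]
\end{lemma}

\begin{proof}
The path $s\mapsto Z_n$ is locally Lipschitz. Its derivative $V_n$ satisfies $V_0=0$ and $V_n=S_n+\sum_{k\le n}B_kV_{k-1}$. By \eqref{eq:beta} and \eqref{eq:R}, $\|V_n\|_2$ is integrable in $s$. So $(\mu_n^s)_s$ solves the continuity equation with velocity $\E[V_n|Z_n=\cdot\,]$. The $\CW_2$-length of such a curve is at most the integral of the $L^2(\mu_n^s)$ norm of its velocity \cite[Theorem 8.3.1]{AGS}. Thus $\CW_2(\mu_n^0,\mu_n^\infty)\le\int_0^\infty v_n\,\dd s$, where $v_n=\|\E[V_n|Z_n]\|_2$.

Suppose $\|g(Z_n)\|_2\le1$. By the Markov property, $\E[B_k^Tg(Z_n)|\CF_{k-1}]$ is a function of $Z_{k-1}$, and its $L^2$ norm is at most $3h$. Hence $\E\langle g(Z_n),B_kV_{k-1}\rangle\le3hv_{k-1}$. It follows that $v_n\le\|\E[S_n|Z_n]\|_2+3h\sum_{k<n}v_k$, and Gronwall's lemma applies.
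\end{proof}

\subsection{The conditional mean of the quadrature error}

Fix $s>0$, $1\le n\le N$, and $g\in C_c^\infty(\R^d;\R^d)$ with $\|g(Z_n)\|_2\le1$. By duality, bounding $\|\E[S_n|Z_n]\|_2$ amounts to bounding $\E\langle g(Z_n),S_n\rangle$.

For $k<n$ let $g_k(z)=\E g(F_n\circ\dots\circ F_{k+1}(z))$ and $Z_k^\circ=Z_k$. For the last step let
\[
g_n=H_{h^2}g,\qquad Z_n^\circ=Z_n-\sqrt2(W_{t_n}-W_{t_n-h^2}),
\]
and note that $Z_n^\circ$ is independent of the increment removed. Put $G_k=\nabla g_k(Z_k^\circ)$ and $\gamma_k=\|G_k\|_2$. The chain rule gives
\begin{equation}\label{eq:G}
G_{k-1}=\E[G_k(I+B_k)|\CF_{k-1}],\qquad1\le k\le n.
\end{equation}

\begin{lemma}[Smoothing and integration by parts]\label{lem:smooth}
We have
\begin{equation}\label{eq:gamma}
\sum_{k=0}^{n-1}\gamma_k^2\le\frac Ch,\qquad\sum_{k=0}^n\gamma_k\le\frac Ch.
\end{equation}
For each $k\ge1$ there is a function $\Sigma_k$ of $Z_k$ with $\|\Sigma_k\|_2^2\le Cd/(kh)$ such that the following holds. If $2\le k\le n$ and $K$ is a matrix field bounded in $C^1$, possibly depending on $(\tau_k,\upsilon_k)$, then
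\begin{equation}\label{eq:ibp}
\E\langle g(Z_n),\dv K\rangle=\E\langle g(Z_n),K\Sigma_{k-1}\rangle-\E\langle G_k,K(I+B_k)^T\rangle,
\end{equation}
where $K$ and $\dv K$ are evaluated at $Z_{k-1}$.
\end{lemma}

\begin{proof}
For a standard Gaussian vector $\xi$ and any random vector $\zeta$, Bessel's inequality gives $|\E[\zeta\xi^T]|^2\le\E|\zeta|^2$. Applied to the formula for $\nabla H_{h^2}g$, it gives $\gamma_n\le1/h$.

Let $\sigma_k=\|\E[g(Z_n)|\CF_k]-\E[g(Z_n)|\CF_{k-1}]\|_2$, so that $\sum_k\sigma_k^2\le1$. Gaussian integration by parts and \eqref{eq:derivs} give
\[
\E[g(Z_n)\Delta W_k^T|\CF_{k-1}]=\sqrt2\,\E\Big[G_k\int_0^h(I+E_{k,t})\,\dd t\,\Big|\,\CF_{k-1}\Big].
\]
By Bessel's inequality, the left side has $L^2$ norm at most $\sqrt h\,\sigma_k$. Dividing by $\sqrt2h$ and comparing with \eqref{eq:G}, we get $\gamma_{k-1}\le(2h)^{-1/2}\sigma_k+4h\gamma_k$. Taking the $\ell^2$ norm in $k$,
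\[
(1-4h)\Big(\sum_{k<n}\gamma_k^2\Big)^{1/2}\le(2h)^{-1/2}+4h\gamma_n\le Ch^{-1/2}.
\]
This is the first bound in \eqref{eq:gamma}. The second follows by Cauchy--Schwarz and $\gamma_n\le1/h$.

Choose $j<n$ with $\gamma_j^2\le C/(nh)$. Taking traces in \eqref{eq:G} and summing,
\[
|\E\dv g(Z_n)|=|\E\tr G_n|\le\sqrt d\,\Big(\gamma_j+3h\sum_{k\le n}\gamma_k\Big)\le C\sqrt{d/(nh)}.
\]
This holds for every $n$ and every $g$ as above. By the Riesz representation theorem, there is for each $k$ a function $\Sigma_k$ of $Z_k$ with the stated norm and $\E\dv\phi(Z_k)=\E\langle\phi(Z_k),\Sigma_k\rangle$ for $\phi\in C_c^\infty$. Truncation and mollification extend this to $\phi\in C_b^1$. Freeze the randomness of steps $k,\dots,n$ and apply this identity at time $k-1$ to $\phi=K^T(g\circ F_n\circ\dots\circ F_k)$. Since $\dv(K^Tf)=\langle\dv K,f\rangle+\langle K,\nabla f\rangle$, taking expectations gives \eqref{eq:ibp}.
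\end{proof}

\begin{lemma}\label{lem:first}
If $a=0$, then $\|\E[S_n|Z_n]\|_2\le C\beta h^{3/2}(\sqrt{d\Lambda}+|b(x)|)$.
\end{lemma}

\begin{proof}
The terms $k=1$ and $k=n$ of $S_n$ are covered by \eqref{eq:beta} and \eqref{eq:R}. Let $2\le k\le n-1$. We call a quantity \emph{centered} if its average over $\tau_k$, with everything else fixed, is zero.

Let $r_k(z)=\E[R_k(z)|\tau_k]$. It equals $h(H_{\tau_k'h}b)(z+\tau_k'hb(z))$ minus its average over $\tau_k$. Since $H_tb-b=\dv\int_0^tH_u\nabla b\,\dd u$, we have
\[
r_k=\dv K_k+r_k',\qquad\|K_k\|\le2h^2,\qquad|r_k'(z)|\le2h^2|b(z)|,
\]
where $K_k$ is $h\int_0^{\tau_k'h}H_u\nabla b\,\dd u$ minus its average over $\tau_k$. Both $K_k$ and $r_k'$ are centered.

By the Clark--Ocone formula \cite[Section 1.3]{Nualart},
\[
R_k-r_k=\int_0^h\Theta_{k,t}\,\dd W_{t_{k-1}+t},\qquad
\Theta_{k,t}=\E\big[D_tR_k\,\big|\,\CF_{k-1},\tau_k,W_{[0,t_{k-1}+t]}\big].
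\]
The matrix $\Theta_{k,t}$ is centered and $\|\Theta_{k,t}\|\le3h$. Apply the duality between $D$ and the It\^o integral to this term, using $D_t[g_k(Z_k)]=\sqrt2G_k(I+E_{k,t})$, and apply \eqref{eq:ibp} to $\dot\theta_kK_k$. We obtain
\begin{equation}\label{eq:split}
\E\langle g(Z_n),\dot\theta_kR_k\rangle=\E\langle g(Z_n),\zeta_k\rangle+\E\langle G_k,\Gamma_k\rangle,
\end{equation}
where
\[
\zeta_k=\dot\theta_k(r_k'+K_k\Sigma_{k-1}),\qquad
\Gamma_k=\dot\theta_k\Big(\sqrt2\int_0^h\Theta_{k,t}(I+E_{k,t})^T\dd t-K_k(I+B_k)^T\Big).
\]
The $\zeta_k$ are martingale differences, so
\begin{equation}\label{eq:zeta}
\Big\|\sum_k\zeta_k\Big\|_2^2\le C\beta^2h^4\sum_k\Big(M(x)^2+\frac d{(k-1)h}\Big)\le C\beta^2h^3\big(|b(x)|^2+d\Lambda\big).
\end{equation}

For the last term in \eqref{eq:split}, let $J_k=(I+B_k)\cdots(I+B_1)$. Then $\|J_k\|+\|J_k^{-1}\|\le C$, and $\tilde G_k=G_kJ_k$ is a martingale by \eqref{eq:G}. We have $\langle G_k,\Gamma_k\rangle=\langle\tilde G_k,\Gamma_kJ_k^{-T}\rangle$. By \eqref{eq:derivs}, $\Gamma_kJ_k^{-T}=Q_k+Q_k'$, where
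\[
Q_k=\dot\theta_k\Big(\sqrt2\int_0^h\Theta_{k,t}\,\dd t-K_k\Big)J_{k-1}^{-T},\qquad
\|Q_k\|\le C\dot\theta_kh^2,\qquad\|Q_k'\|\le C\dot\theta_kh^3.
\]
The $Q_k'$ contribute at most $C\beta\sqrt d\,h^3\sum_k\gamma_k\le C\beta\sqrt d\,h^2$. The $Q_k$ are centered, hence martingale differences. Since $\E\langle\tilde G_k,Q_k\rangle=\E\langle\tilde G_j,Q_k\rangle$ for $k\le j\le n-1$, we may average over these $n-k$ values of $j$. Cauchy--Schwarz and orthogonality then give
\begin{align*}
\sum_{k=2}^{n-1}\E\langle\tilde G_k,Q_k\rangle
&=\sum_{j=2}^{n-1}\E\Big\langle\tilde G_j,\sum_{k=2}^j\frac{Q_k}{n-k}\Big\rangle\\
&\le C\Big(\sum_{j<n}\gamma_j^2\Big)^{1/2}\Big(\sum_{k=2}^{n-1}\frac{\|Q_k\|_2^2}{n-k}\Big)^{1/2}
\le Ch^{-1/2}\cdot\beta\sqrt{d\Lambda}\,h^2.
\end{align*}
Together with \eqref{eq:split} and \eqref{eq:zeta}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:second}
If $dh\le1$ and $a$ is the field of Lemma \ref{lem:modified}, then $\|\E[S_n|Z_n]\|_2\le C\beta h^2(d+h|b(x)|^2)$.
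\end{lemma}

\begin{proof}
Let $1\le k\le n$, and let $Z_k^\circ(u)$ be $Z_k^\circ$ with $\theta_k$ replaced by $u\in[0,1]$. The point $Z_k^\circ(0)$ does not depend on $\tau_k$, so $\E\langle g_k(Z_k^\circ(0)),\dot\theta_kR_k\rangle=0$. Hence
\begin{align*}
\E\langle g(Z_n),\dot\theta_kR_k\rangle
&=\E\langle g_k(Z_k^\circ),\dot\theta_kR_k\rangle
=\E\Big[\dot\theta_k\int_0^{\theta_k}\big\langle\nabla g_k(Z_k^\circ(u))(R_k+a),R_k\big\rangle\,\dd u\Big]\\
&\le\E[\dot\theta_k]\;\|R_k+a\|_4\|R_k\|_4\int_0^{\min\{s,1\}}\|\nabla g_k(Z_k^\circ(u))\|_2\,\dd u,
\end{align*}
because the integrand does not depend on $\upsilon_k$. The variable $\theta_k$ has density $1/s$ on $(0,\min\{s,1\})$. Therefore $\int_0^{\min\{s,1\}}\|\nabla g_k(Z_k^\circ(u))\|_2^2\,\dd u\le s\gamma_k^2$, and the last integral above is at most $\sqrt s\,\gamma_k$. By \eqref{eq:beta}, \eqref{eq:R} and \eqref{eq:gamma},
\[
\sum_{k=1}^n\E\langle g(Z_n),\dot\theta_kR_k\rangle\le C\beta h^3(d+h|b(x)|^2)\sum_k\gamma_k\le C\beta h^2(d+h|b(x)|^2).
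\]
For the terms containing $a$, use $|a|\le C\sqrt d\,h^{5/2}$ when $k=1$, and \eqref{eq:ibp} with $K=\dot\theta_kA$ when $k\ge2$. Their sum is at most
\[
C\beta\sqrt d\,h^{5/2}+C\beta\sqrt d\,h^3\sum_{k=2}^n\Big(\sqrt{\frac d{(k-1)h}}+\sqrt d\,\gamma_k\Big)\le C\beta dh^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}

\emph{RLMC.} Take $a=0$. By \eqref{eq:trunc}, \eqref{eq:beta} and Lemmas \ref{lem:speed} and \ref{lem:first}, the laws of the $\Phi$-chain and the $\bar\Phi$-chain are within $Ch^{3/2}(\sqrt{d\Lambda}+|b(x)|)$ in $\CW_2$. By \eqref{eq:picard} and Lemma \ref{lem:stab}(iii), the $\bar\Phi$-chain is within $Ch^{3/2}M(x)$ of the diffusion. This proves \eqref{eq:fin1} for $\ell=1$.

Now let $dh\le1$, and take $\psi$ and $a$ from Lemma \ref{lem:modified}. By \eqref{eq:modified} and Lemma \ref{lem:stab}(iii), the two diffusions are within $Ch^{3/2}M(x)$. This gives the first bound in \eqref{eq:fin2}. By \eqref{eq:trunc} and Lemmas \ref{lem:speed} and \ref{lem:second}, the laws of the $\Phi$-chain and the $(\bar\Phi-a)$-chain are within $Ch^2(M(x)+d+h|b(x)|^2)$. By \eqref{eq:picard} and Lemma \ref{lem:modified}, the maps $\bar\Phi-a$ and $\tilde\Psi$ satisfy the hypotheses of Lemma \ref{lem:stab}(iii) with $\delta=C\sqrt d\,h^2$. This gives the second bound in \eqref{eq:fin2}.

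\emph{The one-gradient schemes.} In both cases $Y_{k+1}=\Phi_{k+1}(Y_k)+e_{k+1}$ with $|e_{k+1}|\le h^2|\mathsf g_k+b(Y_k)|$. For $\ell=0$ the step is admissible, and Lemma \ref{lem:stab}(iii) with $\delta=h$ shows that RSLMC is within $ChM(x)$ of RLMC. Since $h\Lambda\le1$, \eqref{eq:fin0} follows.

For $\ell=2$, put $u_0=0$ and $u_k=\|b(Y_k^\tau)\|_2$. From \eqref{eq:scheme},
\[
u_{k+1}\le|b(x)|+\|Y_{k+1}^\tau-x\|_2\le|b(x)|+2h\sum_{j\le k}u_j+C\sqrt d,
\]
so $u_k\le CM(x)$. For $1\le k<N$ we deduce
\[
\|\mathsf g_k+b(Y_k)\|_2\le\|Y_k^\tau-Y_k\|_2\le h(u_{k-1}+u_k)+\sqrt{2dh}\le C\sqrt hM(x).
\]
Also $|e_1|\le h^2|b(x)|$. Hence $\sum_k\|e_k\|_2\le Ch^{3/2}M(x)$, and Lemma \ref{lem:stab}(ii) transfers \eqref{eq:fin1} from $\ell=1$ to $\ell=2$.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:mixing}}\label{sec:long}

\begin{lemma}\label{lem:long}
In the setting of Proposition \ref{prop:entropy}, let $h\le h_0$, let $\varphi$ be $1$-Lipschitz, and let $256\kappa\vartheta^2\le1$. Suppose that
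\[
\CW_2^2(\delta_xq_r^\ell,\delta_x\tilde p_{rh})\le\delta^2+\vartheta^2\varphi(x)^2\qquad\text{for all }x\text{ and }0\le r\le N.
\]
Put $\Delta^2=\delta^2+8\vartheta^2\log\tilde\pi(e^{\varphi^2/4})$. Then for all $n\ge0$,
\[
\CW_2(\nu q_n^\ell,\tilde\pi)\le C\kappa\Delta+C\sqrt\kappa\,e^{-nh/(16\kappa)}\CW_2(\nu,\tilde\pi).
\]
\end{lemma}

\begin{proof}
Let $\mu_j=\nu q_{jN}^\ell$, $\eta_0=\tilde\pi$ and $\eta_{j+1}=\mu_j\tilde p_{Nh}$. Put $\mathcal K_j=\KL(\eta_j|\tilde\pi)$ and $\mathcal D_j=\CW_2^2(\mu_j,\eta_j)$. Since $Nh\in[\frac12,1]$, \eqref{eq:contraction} gives
\[
\mathcal K_{j+1}\le\big(1-\tfrac1{4\kappa}\big)\mathcal K_j+2\mathcal D_j.
\]
The Lipschitz property and the variational formula for entropy give
\[
\mu_j(\varphi^2)\le2\mathcal D_j+2\eta_j(\varphi^2)\le2\mathcal D_j+8\mathcal K_j+8\log\tilde\pi(e^{\varphi^2/4}).
\]
By convexity of $\CW_2^2$, it follows that for $r\le N$,
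\begin{equation}\label{eq:block}
\CW_2^2(\mu_jq_r^\ell,\mu_j\tilde p_{rh})\le\Delta^2+\vartheta^2(2\mathcal D_j+8\mathcal K_j).
\end{equation}
For $r=N$ the left side is $\mathcal D_{j+1}$. So $\mathcal V_j=\mathcal K_j+4\mathcal D_j$ satisfies
\[
\mathcal V_{j+1}\le\big(1-\tfrac1{4\kappa}+32\vartheta^2\big)\mathcal K_j+(2+8\vartheta^2)\mathcal D_j+4\Delta^2\le\big(1-\tfrac1{8\kappa}\big)\mathcal V_j+4\Delta^2.
\]
Therefore $\mathcal V_j\le4e^{-j/(8\kappa)}\CW_2^2(\nu,\tilde\pi)+32\kappa\Delta^2$.

Write $n=jN+r$ with $0\le r<N$, so that $j\ge nh-1$. Synchronous coupling and Talagrand's inequality give
\[
\CW_2(\mu_j\tilde p_{rh},\tilde\pi)\le e^2\CW_2(\mu_j,\tilde\pi)\le e^2\big(\sqrt{\mathcal D_j}+\sqrt{2\kappa\mathcal K_j}\big).
\]
With \eqref{eq:block} we get $\CW_2(\nu q_n^\ell,\tilde\pi)\le\Delta+C\sqrt{\kappa\mathcal V_j}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
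Rescaling space by $\sqrt L$ and time by $L$ preserves the form of \eqref{eq:scheme} and reduces the theorem to $L=1$, $\rho=\kappa$. Next, convolve $U$ with a symmetric, compactly supported mollifier. The gradient remains $1$-Lipschitz, and the potential and its gradient converge uniformly as the mollifier shrinks. So the iterates converge in $L^2$ for each $n$. By Holley--Stroock and \eqref{eq:classical}, the LSI constants can be taken to converge to $\kappa$, and the Gibbs measures converge in $\CW_2$. It therefore suffices to treat normalized $U$.

For (a), apply Lemma \ref{lem:long} with $\psi=0$, $\varphi=|b|$, $\vartheta=Ch^{3/2}$ and $\delta=C\sqrt{d\Lambda}\,h^{3/2}$. Its hypothesis is \eqref{eq:fin1}, and $\Delta\le C\sqrt{d\Lambda}\,h^{3/2}$ by \eqref{eq:expmoment}. For (c), use \eqref{eq:fin0} in the same way, with $\vartheta=Ch$ and $\delta=C\sqrt d\,h$.

For (b), take $\psi$ from Proposition \ref{prop:finite}. Put $\varrho=2\sqrt{d/h}$ and
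\[
\varphi=\tfrac12\big(\sqrt{dh}\,|b|+(|b|-\varrho)_+\big),
\]
which is $1$-Lipschitz because $dh\le1$. Where $|b|\le2\varrho$, use the second bound in \eqref{eq:fin2} and $h|b|^2\le16d$. Where $|b|>2\varrho$, use the first bound and $\sqrt{d\Lambda}\le|b|\le2(|b|-\varrho)$. In both cases the error is at most $C(dh^2+h^{3/2}\varphi)$. So Lemma \ref{lem:long} applies with $\delta=Cdh^2$ and $\vartheta=Ch^{3/2}$.

We have $\varphi^2\le\frac12dh|b|^2+\frac12(|b|-\varrho)_+^2$ and $e^{(|b|-\varrho)_+^2/4}\le1+e^{(|b|^2-\varrho^2)/4}$. The Cauchy--Schwarz and Jensen inequalities, with \eqref{eq:expmoment}, give
\[
\log\tilde\pi(e^{\varphi^2/4})\le\tfrac{dh}2\log2^{1+d/2}+\tfrac12e^{-d/h}2^{1+d/2}\le Cd^2h.
\]
Hence $\Delta\le Cdh^2$. Finally $|\dd\tilde\pi/\dd\pi-1|\le Cdh^2$. Bounding $\KL$ by the $\chi^2$-divergence in \eqref{eq:classical} gives $\CW_2(\tilde\pi,\pi)\le C\sqrt\kappa\,dh^2$. The triangle inequality completes the proof.
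\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixing}]
Since $\kappa/\sqrt L=\sqrt{\kappa\rho}$, it suffices to have $\sqrt\kappa\,\mathcal E\le c\varepsilon$ and
\[
n\ge\frac{C\kappa}{\bar h}\log\Big(2+\frac{\kappa\CW_2^2(\nu,\pi)}{\rho\varepsilon^2}\Big).
\]
In case (a) take $\bar h^3=c\varepsilon^2/(\kappa d\log(e\kappa d/\varepsilon))$, and in case (c) take $\bar h=c\varepsilon/\sqrt{\kappa d}$. If $d\varepsilon\le\sqrt\kappa$, case (b) applies with $\bar h=c\min\{\kappa^{-1/3},\varepsilon^{1/2}\kappa^{-1/4}d^{-1/2}\}$ and gives the second bound for RLMC. If $d\varepsilon>\sqrt\kappa$, that bound follows from the first.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{The potential}

We couple one weakly confined coordinate $y$ to $m=d-1$ rapidly oscillating coordinates $x_i$. A coupling of this type is used for the Heun method in \cite{CCLZ}. For RLMC the random quadrature is unbiased, and the error comes from the Euler predictor. Let
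\[
\omega=h^{-1/2},\qquad\lambda=10\max\{\sqrt{mh},\alpha^{-1/2}\},\qquad\phi(y)=\tfrac18\big(1+\sin(y/\lambda)\big),
\]
and define
\[
U(y,x)=\frac\alpha2y^2+\frac12|x|^2+h\,\phi(y)\sum_{i=1}^m\cos(\omega x_i).
\]
The $xx$, $xy$ and $yy$ blocks of the Hessian of the last term have norms at most $\frac14$, $\sqrt{mh}/(8\lambda)$ and $mh/(8\lambda^2)$. That Hessian thus has norm at most $\frac12$. So Assumption \ref{as:lip} holds with $L=\frac32$, and $\nabla^2U\succeq\frac12I$ if $\alpha=1$.

\begin{lemma}\label{lem:target}
The measure $\pi$ satisfies LSI with $\rho=24/\alpha$, and
\begin{equation}\label{eq:target}
\alpha\,\pi(y)=\frac{mh^2}2\,\pi(\phi\phi')+O\Big(\frac{mh^3}\lambda\Big),\qquad\pi(\phi\phi')\ge\frac1{128\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
The marginal $\bar\pi$ of $y$ has potential $V(y)=\frac\alpha2y^2-m\,\Xi(h\phi(y))$, where $\Xi(u)=\log\E e^{-u\cos(\omega\xi)}$ and $\xi\sim\mathcal N(0,1)$. We have $\Xi'(0)=-e^{-1/(2h)}$, $\Xi''(0)=\frac12+O(e^{-1/h})$, $0\le\Xi''\le1$ and $|\Xi'''|\le C$. So for $0\le u\le h/4$, we have $\Xi'(u)=u/2+O(h^2)$ and $|\Xi'(u)|\le h$. Using $h\le\alpha$, we get
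\begin{equation}\label{eq:V}
|V''-\alpha|\le\frac{mh^2}{\lambda^2}\le\frac\alpha{100},\qquad|V'(y)-\alpha y|\le\frac{mh^2}\lambda\le\frac{\alpha\lambda}{100}.
\end{equation}
The first formula in \eqref{eq:target} is the identity $\bar\pi(V')=0$. The identity $\bar\pi(yV')=1$ gives $\bar\pi(y^2)^{1/2}\le\alpha^{-1/2}+\lambda/100\le\lambda/4$. Since $(1+\sin u)\cos u\ge1-2|u|$, the second formula follows.

For the LSI we use the standard two-scale argument; see \cite{OR}. By Bakry--\'Emery, the conditional law $\pi_y$ of $x$ satisfies LSI with constant $4$, and $\bar\pi$ with constant $4/\alpha$. For positive $f$ put $\bar f(y)^2=\pi_y(f^2)$. Then
\[
2\bar f\bar f'=2\pi_y(f\partial_yf)-\mathrm{Cov}_{\pi_y}(f^2,\partial_yU).
\]
As $\partial_yU$ is $1$-Lipschitz in $x$, Talagrand's inequality and LSI for $\pi_y$ bound the absolute value of the covariance by
\[
\bar f^2\,\CW_2(f^2\pi_y/\bar f^2,\pi_y)\le4\bar f\,\pi_y(|\nabla_xf|^2)^{1/2}.
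\]
Hence $|\bar f'|^2\le5\pi_y(|\nabla f|^2)$, and
\[
\Ent_\pi(f^2)=\bar\pi\big(\Ent_{\pi_y}(f^2)\big)+\Ent_{\bar\pi}(\bar f^2)\le(4+20/\alpha)\,\pi(|\nabla f|^2).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:gauss}}

Write $Y_n=(y_n,x_n)$ for RLMC on this potential. The partial derivatives are
\[
\partial_{x_i}U=x_i-\sqrt h\,\phi(y)\sin(\omega x_i),\qquad\partial_yU=\alpha y+h\phi'(y)\sum_i\cos(\omega x_i).
\]
Each is $\gamma z$ plus a term bounded by $B$, where $z$ is the corresponding coordinate and $(\gamma,B)$ is $(1,1)$ or $(\alpha,\lambda)$. So each coordinate satisfies
\[
z_{n+1}=(1-\gamma h+\tau_{n+1}\gamma^2h^2)z_n+\sqrt2(\Delta W_{n+1}-\gamma h\Delta W_{n+1}^\tau)+e_{n+1},\qquad|e_{n+1}|\le2hB,
\]
with the corresponding coordinate of $W$. The coefficient of $z_n$ lies in $[0,1-\gamma h/2]$. Treating the centered noise and the bounded term separately gives $\limsup_n\|z_n\|_2\le C(\gamma^{-1/2}+B/\gamma)$. In particular $\E y_n$ is bounded, and for all large $n$,
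\begin{equation}\label{eq:moments}
\|\partial_{x_i}U\|_2\le C\quad\text{and}\quad\|\partial_yU\|_2\le C\lambda\qquad\text{at both }Y_n\text{ and }Y_n^\tau.
\end{equation}

\begin{lemma}\label{lem:predictor}
Let $K=\lceil4\log(1/h)\rceil$. For $u\in[0,1]$ let $(y_*,x_*)=Y_n-uh\nabla U(Y_n)+\sqrt2(W_{t_n+uh}-W_{t_n})$. For all large $n$, uniformly in $u$ and $i$,
\[
\E[\phi'(y_*)\cos(\omega x_{*,i})]=-\frac h2(1+u)e^{-u}\,\E[(\phi\phi')(y_n)]+O\Big(\frac{K^2h^{3/2}}\lambda\Big).
\]
\end{lemma}

\begin{proof}
Fix $i$, write $x$ for the coordinate $x_i$, and let $W^i$ be the Brownian coordinate driving it. Put $s_*=t_n+uh$. The drift accumulated from $Y_{n-K}$ to the starred point is $-\sum_{j=0}^Kc_j\nabla U(Y_{(j)})$. The points, weights and associated times are
\begin{gather*}
Y_{(0)}=Y_n,\qquad c_0=uh,\qquad s_0=t_n;\\
Y_{(j)}=Y_{n+1-j}^\tau,\qquad c_j=h,\qquad s_j=t_{n-j}+\tau_{n+1-j}h\qquad(1\le j\le K).
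\end{gather*}
By \eqref{eq:moments}, all $y_{(j)}$ and $y_*$ are within $CK\sqrt h\,\lambda$ of $y_{n-K}$ in $L^2$.

Run a second chain, marked with hats, from $Y_{n-K}$ with the same randomness and with potential $U-h\phi(y)\cos(\omega x_i)$. The two gradients differ by at most $\sqrt h$. By Gronwall's lemma, corresponding points of the two chains differ by at most $CKh^{3/2}$. Subtracting the recursions for $x$ and $\hat x$,
\begin{align*}
\omega(x_*-\hat x_*)&=\sum_jc_j\big[\phi(y_{(j)})\sin(\omega x_{(j)})-\omega(x_{(j)}-\hat x_{(j)})\big]\\
&=\phi(y_{n-K})\sum_jc_j\sin(\omega\hat x_{(j)})+O_{L^1}(K^2h^{3/2}).
\end{align*}
Also $|\omega(x_*-\hat x_*)|\le CKh$. Expanding the cosine, and using $|\phi'|\le1/\lambda$ and $|\phi''|\le1/\lambda^2$, we get
\begin{equation}\label{eq:taylor}
\begin{aligned}
\phi'(y_*)\cos(\omega x_*)={}&\phi'(\hat y_*)\cos(\omega\hat x_*)-(\phi\phi')(y_{n-K})\sum_jc_j\sin(\omega\hat x_*)\sin(\omega\hat x_{(j)})\\
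&+O_{L^1}\big(K^2h^{3/2}/\lambda\big).
\end{aligned}
\end{equation}

Condition on the past up to step $n-K$, on all $\tau_k$, and on all Brownian coordinates except $W^i$. Then $\hat y_*$ and $y_{n-K}$ are fixed. The coordinate $\hat x$ follows a linear recursion. Each of its points is a constant plus an integral against $\sqrt2\,\dd W^i$, from $t_{n-K}$ to the time of that point, with a deterministic integrand $1+O(Kh)$. Hence $\omega\hat x_*$ and $\omega(\hat x_*+\hat x_{(j)})$ are conditionally Gaussian with variance at least $K$. The conditional means of their cosines are at most $e^{-K/2}\le h^2$ in absolute value. On the other hand, by \eqref{eq:moments},
\[
\omega(\hat x_*-\hat x_{(j)})=\sqrt2\,\omega(W^i_{s_*}-W^i_{s_j})+O_{L^1}(K\sqrt h),
\]
and the cosine of the Brownian term has conditional mean $e^{-(s_*-s_j)/h}$. Using $2\sin v\sin v'=\cos(v-v')-\cos(v+v')$, we find that the mean of \eqref{eq:taylor} is
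\[
-\frac12\E[(\phi\phi')(y_{n-K})]\sum_jc_j\E e^{-(s_*-s_j)/h}+O\big(K^2h^{3/2}/\lambda\big).
\]
Finally,
\[
\sum_jc_j\E e^{-(s_*-s_j)/h}=hue^{-u}+he^{-u}(e-1)\sum_{j=1}^Ke^{-j}=h(1+u)e^{-u}+O(h^5).
\]
Replacing $y_{n-K}$ by $y_n$ costs $O(Kh^{3/2}/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $c_*=\int_0^1(1+u)e^{-u}\,\dd u=2-3/e<1$, and set
\[
f(y)=\alpha\Big(1-\frac{\alpha h}2\Big)y-\frac{c_*mh^2}2(\phi\phi')(y).
\]
Lemma \ref{lem:predictor} with $u=0$ gives
\[
\E y_{n+1}^\tau=\E y_n-\tfrac h2\E\,\partial_yU(Y_n)=(1-\tfrac{\alpha h}2)\E y_n+O(mh^3/\lambda).
\]
Averaging the same lemma over $u$, we obtain for large $n$
\[
\E\,\partial_yU(Y_{n+1}^\tau)=\E f(y_n)+O(K^2mh^{5/2}/\lambda).
\]
The left side equals $(\E y_n-\E y_{n+1})/h$. Its partial sums are bounded, so its lower limit is at most $0$. Hence $\liminf_n\E f(y_n)\le CK^2mh^{5/2}/\lambda$. In contrast, \eqref{eq:target} gives
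\[
\pi(f)\ge\frac{(1-c_*)mh^2}{256\lambda}-\frac{Cmh^3}\lambda.
\]
The function $f$ is $2\alpha$-Lipschitz, since $mh^2/\lambda^2\le\alpha/100$. Choose $h_0$ so small that $K^2\sqrt h$ is below a suitable absolute constant. Then
\[
\limsup_n\CW_2(\nu q_n^1,\pi)\ge\frac{\pi(f)-\liminf_n\E f(y_n)}{2\alpha}\ge\frac{c\,mh^2}{\alpha\lambda}.
\]
Inserting the value of $\lambda$ and using $m\ge d/2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Here $Y_{n+1}=(1-h)(Y_n+\sqrt2\Delta W_{n+1}^\tau)+\sqrt2(\Delta W_{n+1}-\Delta W_{n+1}^\tau)$, so
\[
\E|Y_{n+1}|^2=(1-h)^2(\E|Y_n|^2+dh)+dh.
\]
Thus $\E|Y_n|^2\to dv$, where $1-v=h(1-h)/(2-h)\ge h/3$. Since $\CW_2(\nu q_n^0,\pi)\ge\sqrt d-\|Y_n\|_2$ and $1-\sqrt v\ge(1-v)/2$, the claim follows.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

Under a log-Sobolev inequality and a Lipschitz gradient, RLMC is more accurate than its first-order pathwise error suggests. At bounded condition number and for $d\ge2$, its worst-case $\CW_2$-bias is of order $dh^2$ when $dh\lesssim1$, and of order $\sqrt d\,h^{3/2}$ up to a logarithm otherwise. The second rate is also available with one gradient per step.

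Two gaps between our upper and lower bounds remain. We do not know whether the factor $\sqrt{\log(1/h)}$ in Theorem \ref{thm:main}(a) is needed. We have shown the linear dependence on $\kappa$ to be optimal only when $h\lesssim1/\kappa$ and $dh\gtrsim\kappa$; for $dh\le1$ the two bounds differ by a factor $\sqrt\kappa$. Our proofs also use the global Lipschitz bound on $\nabla U$. Extending them to the projected and tamed schemes of \cite{WY,LN} is left open.

\end{document}
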